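# Learning to Classify Incomplete Examples from Partially Completed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier for examples with missing attributes is often trained on records that are fuller than its test examples, yet still not complete. Schuurmans and Greiner showed that, under independent blocking, learning from *complete* examples has sample complexity $\Theta(V)$, where $V$ is the largest VC dimension of the class on any one set of visible attributes. This paper extends their theorem to *partially completed* examples.

Suppose $n$ boolean attributes are visible independently at known rates: $q_i$ in testing, and at least $q_i^\rho$ in training. For fixed confidence and fixed rational $\rho\in(0,1]$, we show that every class can be learned to excess error $\epsilon$ from $O\big((V/\epsilon^2)(n/\epsilon^2)^\rho\big)$ examples. Irrational $\rho$ costs an extra polylogarithmic factor. There is a matching lower bound, in the worst case over classes and rates, for $V\le 2^{n/2}$ and small $\epsilon\ge n^{-1/2}$. We also show that no accuracy-independent measure of a class determines the sample complexity of learning from naturally incomplete examples.

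## 1 Introduction

Training data usually receives more attention than the cases a classifier later meets. A hospital preparing a training set can recover old charts and repeat tests, whereas the resulting classifier must work with whatever is known on admission. But some values cannot be recovered, and with many attributes there may be no complete record in the whole training set. We would like to know what this partial effort is worth.

Schuurmans and Greiner (1997) studied the two extremes. They showed that when attributes are hidden independently, a class $\mathcal D$ can be learned from $\Theta(V)$ complete examples, even though the VC dimension of $\mathcal D$ itself may be exponentially larger than $V$. They left open the sample complexity of learning from naturally incomplete examples.

Their argument depends heavily on completeness. It trains a separate classifier for each set $s$ of visible attributes, and so needs examples that display all of $s$. If test examples show half of the attributes and training examples show 90% of them, a training example displays a typical $s$ with exponentially small probability.

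We show that the cost of partial completion follows a power law. If each attribute is visible with a known constant probability $q$ in testing and $q'\ge q$ in training, then at a small fixed accuracy the worst-case sample complexity is
$$V\cdot n^{\ln q'/\ln q\,\pm\, o(1)}$$
(the lower bound assumes $V\le 2^{\sqrt n}$). In the example above this is about $Vn^{0.15}$. When $q'<q$, exponentially many examples can be necessary.

**Overview:** Sections 2 and 3 define the classifiers and the learning model. Section 4 proves the upper bound. Section 5 proves the lower bounds, and then shows that the open question of Schuurmans and Greiner has no answer that is independent of the accuracy. Section 6 lists the remaining problems. All results concern sample size, and we make no claim about running time.

**Related Work:** The closest result is Proposition 8 of (Schuurmans and Greiner, 1997), which corresponds to $\rho=0$. Predictors that vary with the set of visible attributes have since been analyzed for linear models (Rostamizadeh, Agarwal and Bartlett, 2011; Ayme et al., 2022), and changes of missingness between training and testing are studied by Zhou, Balakrishnan and Lipton (2023). Kou, Wang and Meka (2027) train on erased examples and test on complete ones. They show that margin-$\gamma$ halfspaces in dimension $d$ then need $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ examples. This lies on the other side of the threshold $q'=q$. We know of no earlier determination of the sample complexity for general classes with $q<q'<1$.

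Our proofs borrow several ideas. Summarizing a distribution by a small sample is familiar from (Blum, Ligett and Roth, 2008). Tracking the information a Bayesian learner lacks about a compressed target follows (Russo and Van Roy, 2016; Arumugam and Van Roy, 2021), and averaging models conditionally on the target appears in (Foster et al., 2022). We use entropic proximal steps (Chen and Teboulle, 1993), in the manner of implicit online learning (Kulis and Bartlett, 2010). The exponent is suggested by the inequality of Loomis and Whitney (1949), and by the fact that an increasing event with probability $p$ at rate $q$ has probability at least $p^\rho$ at rate $q^\rho$ (see Grimmett, 1999). The lower bounds use Fano's inequality, the "tribes" arrangement of Ben-Or and Linial (1985), and linear secret sharing (Massey, 1993).

## 2 Missing-data classifiers

A *domain distribution* $P$ is a distribution on labeled objects $(x,y)\in\{0,1\}^n\times\{0,1\}$. A *pattern* $s\subseteq[n]$ is a set of visible attributes, and $P_s$ denotes the law of $(x_s,y)$.

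A *missing-data classifier* (MDC) $d$ consists of one classifier $d_s:\{0,1\}^s\to\{0,1\}$ for each pattern. For a class $\mathcal D$ of at least two MDCs, put
$$\mathcal D_s=\{d_s:d\in\mathcal D\},\qquad V=\max_s \mathrm{VCdim}(\mathcal D_s)\ge 1 .$$
For $h\in\mathcal D_s$ write $\mathrm{err}_P(h)=P[h(x_s)\ne y]$. We use the standard uniform convergence bound (Vershynin, 2018, Section 8.3): if $\hat P$ is the empirical distribution of $K$ independent draws from $P$, then for an absolute constant $C_0$,
$$\mathbb E\max_{h\in\mathcal D_s}|\mathrm{err}_{\hat P}(h)-\mathrm{err}_P(h)|\le C_0\sqrt{V/K}.\tag{1}$$

## 3 Learning from partially completed examples

An example is a triple $(s,x_s,y)$, where $(x,y)\sim P$ and $s$ is independent of $(x,y)$. In a *test* example, $s$ contains each $i$ independently with probability $q_i$. In a *training* example it does so with probability $q_i'$.

The error of an MDC is $\mathrm{err}_P(d)=\mathbb E_s\,\mathrm{err}_P(d_s)$, where $s$ is a test pattern. Its *regret* is $\mathrm{err}_P(d)-\min_{d'\in\mathcal D}\mathrm{err}_P(d')$.

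**Definition 1 (Partial completion)** *For $\rho\in[0,1]$, the training examples are of type $\chi_\rho$ if $q_i'\ge q_i^\rho$ for every $i$ (with $0^0=1$).*

Examples of type $\chi_0$ are complete. Naturally incomplete examples, with $q'=q$, are of type $\chi_1$.

**Definition 2 (Sample complexity)** *Given the rates and $\epsilon,\delta\in(0,1/4]$, let $m(\mathcal D)$ be the least number of training examples from which some learner, for every $P$, outputs a member of $\mathcal D$ with regret at most $\epsilon$, with probability at least $1-\delta$.*

Learners may be randomized. Except in Proposition 6, they know the rates. For general classes some knowledge of the test rates is needed even with complete examples. For instance, suppose $y$ is always 1, one MDC predicts 1 exactly when $x_1$ is visible, and the only other MDC does the opposite. Then the right choice depends on $q_1$ alone.

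Divergence ($\mathrm{KL}$) and mutual information ($I$) are measured in nats.

## 4 Efficient learning

Our main result bounds the cost of partial completion for every class.

**Proposition 1** *For each $\rho\in(0,1]$ there is a constant $C_\rho$ such that, under $\chi_\rho$, every class satisfies*
$$m(\mathcal D)\le C_\rho\,\Lambda\;\frac{V}{\epsilon^2}\Big(\frac{n}{\epsilon^2}\Big)^{\rho}\ln\frac1\delta ,$$
*where $\Lambda=1$ if $\rho$ is rational and $\Lambda=\ln^{15}(n/\epsilon^2)$ otherwise.*

The endpoint $\rho=1$ is the easy case. The range $0<\rho<1$ follows from a more explicit statement.

**Proposition 2** *Let $r_1,\dots,r_j$ be positive integers, $j\ge1$, and put*
$$\nu=\sum_{v=1}^j\frac1{r_v},\qquad \rho=\frac{\nu}{1+\nu},\qquad A=\prod_{v=1}^j 2r_v .$$
*Under $\chi_\rho$, $\;m(\mathcal D)\le CA^3\rho^{-3}(V/\epsilon^2)(n/\epsilon^2)^\rho\ln(1/\delta)$ for an absolute constant $C$.*

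To illustrate, take $j=1$ and $r_1=\lceil\ln(n/\epsilon^2)\rceil$. The complete-data bound then survives up to a factor $O(\ln^6(n/\epsilon^2))$. At $q_i=1/2$ and fixed $\epsilon$, this allows a typical training example to lack $\Theta(n/\ln n)$ attributes.

**Plan of the proof:** For $u\ge0$, let $\pi_u$ be the law of a set that contains each $i$ independently with probability $q_i^u$. The intersection of independent draws from $\pi_u$ and $\pi_{u'}$ has law $\pi_{u+u'}$. Test patterns have law $\pi_1$. Since the learner can hide further attributes, we may assume that training patterns have law exactly $\pi_\rho$. In the same way it can turn training examples into test examples.

When $\rho=1/2$, a test pattern $a\cap b$ is an entry in a table whose rows $a$ and columns $b$ are training patterns. If a new row carries much information, each training example makes much progress. If it carries little, a few columns suffice to reconstruct it. Balancing the two cases gives $\sqrt n$. Sections 4.1 and 4.2 carry out the reconstruction for general $\rho$, and Section 4.3 does the balancing.

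### 4.1 Improving a reference distribution

An *estimate* $G$ assigns to each pattern $s$ a vector $G(s)\in[0,1]^{\mathcal D_s}$. A domain distribution $Q$ defines the estimate $G_Q(s)=(\mathrm{err}_Q(h))_{h\in\mathcal D_s}$, which is linear in $Q$. For a pattern $c$ and $u\ge0$, define the seminorm
$$\|G\|_{c,u}=\mathbb E_{b\sim\pi_u}\|G(c\cap b)\|_\infty .$$
For $0\le\alpha\le u$ it satisfies
$$\mathbb E_{b\sim\pi_\alpha}\|G\|_{c\cap b,\,u-\alpha}=\|G\|_{c,u}.\tag{2}$$

Fix $P$. For $\lambda>0$ and a *reference* domain distribution $R$, let
$$\Phi(c,u,\lambda,R)=\min_Q\Big\{\|G_Q-G_P\|_{c,u}+\frac{\mathrm{KL}(Q\|R)}{\lambda}\Big\}.$$
This is small when a slight change of $R$ makes it accurate on the patterns inside $c$. The expression being minimized is jointly convex in $(Q,R)$, so $\Phi$ is convex in $R$. We need two further facts:
$$\Phi(c,u,\lambda,R)\le \mathrm{KL}(P_c\|R_c)/\lambda,\tag{3}$$
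$$\|G_R(c)-G_P(c)\|_\infty\le\Phi(c,0,\lambda,R)+\lambda/8.\tag{4}$$
For (3), assume the right side is finite. Let $Q$ draw $(x_c,y)$ from $P$ and the other attributes from their conditional law under $R$. Then $G_Q=G_P$ on subsets of $c$, and $\mathrm{KL}(Q\|R)=\mathrm{KL}(P_c\|R_c)$. For (4), Pinsker's inequality gives, for every $Q$,
$$\|G_R(c)-G_Q(c)\|_\infty\le\sqrt{\mathrm{KL}(Q\|R)/2}\le\mathrm{KL}(Q\|R)/\lambda+\lambda/8 .$$

Inequality (3) is useful for large $\lambda$, and (4) for small $\lambda$. The next lemma connects them.

**Lemma 1** *Fix $c$, $R$, $\lambda$ and $0<\alpha\le u$. Let $(b_i,\hat G_i)$, $i=1,\dots,M$, be independent, identically distributed pairs, each consisting of a set $b_i\sim\pi_\alpha$ and an estimate. There is a rule, not depending on $P$, that computes from them a distribution $R'$ such that, for a fresh $b\sim\pi_\alpha$,*
$$\mathbb E\,\Phi(c\cap b,\,u-\alpha,\,\lambda/M,\,R')\le\Phi(c,u,\lambda,R)+2\,\mathbb E\|\hat G_1-G_P\|_{c\cap b_1,\,u-\alpha}.$$

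*Proof.* Abbreviate $\|\cdot\|_{c\cap b_i,u-\alpha}$ to $\|\cdot\|_i$. Put $f_i(Q)=\|G_Q-\hat G_i\|_i$ and $\xi_i=\|\hat G_i-G_P\|_i$. The rule is
$$Q_0=R,\qquad Q_i=\arg\min_Q\Big\{f_i(Q)+\frac M\lambda\mathrm{KL}(Q\|Q_{i-1})\Big\},\qquad R'=\frac1M\sum_{i=1}^M Q_{i-1}.$$
Each $f_i$ is convex and Lipschitz, so every $Q_i$ has the same support as $R$.

Let $Q^*$ attain $\Phi(c,u,\lambda,R)$. The first-order optimality condition for $Q_i$ gives the three-point inequality (Chen and Teboulle, 1993)
$$f_i(Q_i)+\frac M\lambda\mathrm{KL}(Q_i\|Q_{i-1})\le f_i(Q^*)+\frac M\lambda\big[\mathrm{KL}(Q^*\|Q_{i-1})-\mathrm{KL}(Q^*\|Q_i)\big].$$
Replacing $\hat G_i$ by $G_P$ changes $f_i$ by at most $\xi_i$. Hence
$$\Phi(c\cap b_i,u-\alpha,\lambda/M,Q_{i-1})\le 2\xi_i+\|G_{Q^*}-G_P\|_i+\frac M\lambda\big[\mathrm{KL}(Q^*\|Q_{i-1})-\mathrm{KL}(Q^*\|Q_i)\big].$$
Take expectations and average over $i$. By (2) and telescoping, the right side becomes at most $2\mathbb E\xi_1+\Phi(c,u,\lambda,R)$. On the left, $b_i$ is independent of $Q_{i-1}$ and can be replaced by $b$. Convexity of $\Phi$ in its last argument finishes the proof. ∎

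### 4.2 Merging estimates

Fix $r_1,\dots,r_j$, $\nu$, $\rho$ and $A$ as in Proposition 2. Write
$$\Delta(P,R)=\mathbb E_{c\sim\pi_\rho}\mathrm{KL}(P_c\|R_c)$$
for the divergence between the laws of one training example under $P$ and under $R$.

The procedure in the next lemma chooses its own patterns, which are strongly dependent. It is a device for the analysis, and will never be run on real training examples.

**Lemma 2** *Let $\kappa\ge1$, $0<\eta\le1$ and $K=\lceil C_0^2V/\eta^2\rceil$. There is a procedure that takes a reference $R$ and does the following.*

1. *It draws a fixed number, at most $A\kappa^\nu$, of patterns. Each has marginal law $\pi_\rho$, and the law of its random choices depends on neither $P$ nor $R$.*
2. *It receives $K$ independent draws from $P_c$ for each of these patterns $c$.*
3. *It outputs a member of $\mathcal D$ whose expected regret is at most $A\big(3\eta+2\Delta(P,R)/(\kappa\eta)\big)$.*

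*Proof.* Put
$$\lambda=\kappa\eta,\qquad M_v=\lceil\kappa^{1/r_v}\rceil,\qquad \alpha_v=\frac{1-\rho}{r_v},\qquad u_v=1-\rho+\alpha_1+\dots+\alpha_v .$$
Then $u_0=1-\rho$, and $u_j=1$ because $(1-\rho)\nu=\rho$. We define routines $\mathrm{Est}_v(c)$ that return estimates, and bound
$$e_v=\mathbb E\,\|\mathrm{Est}_v(c)-G_P\|_{c,u_v},\qquad c\sim\pi_{1-u_v}.$$

$\mathrm{Est}_0(c)$ requests $K$ draws from $P_c$ and returns the empirical errors on every $s\subseteq c$ (and zero elsewhere). By (1), $e_0\le\eta$.

For $v\ge1$, write $r,M,\alpha$ for $r_v,M_v,\alpha_v$. The routine $\mathrm{Est}_v(c)$ draws $rM$ independent sets $b\sim\pi_\alpha$ and makes an independent call $\mathrm{Est}_{v-1}(c\cap b)$ for each. It divides the resulting pairs (set, estimate) into $r$ groups of size $M$.

To define its output, consider independent auxiliary sets $a_0\sim\pi_{u_v-u_0}$ and $a_1,\dots,a_r\sim\pi_\alpha$, and let $c_p=c\cap a_0\cap\dots\cap a_p$. Set $R_0=R$. For $p=1,\dots,r$, obtain $R_p$ by applying the rule of Lemma 1 to group $p$, with
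$$\big(c_{p-1},\ (r-p+1)\alpha,\ \lambda/M^{p-1},\ R_{p-1}\big)\quad\text{in place of}\quad(c,u,\lambda,R).$$
The routine returns
$$\hat G(s)=\mathbb E\big[G_{R_r}(s)\mid c_r=s\big],$$
where the expectation is over the auxiliary sets only (and $\hat G(s)=0$ if $c_r=s$ is impossible). This averaging needs no further examples.

Let $\phi_p=\mathbb E\,\Phi(c_p,(r-p)\alpha,\lambda/M^p,R_p)$. Since $c_0\sim\pi_\rho$, inequality (3) gives $\phi_0\le\Delta(P,R)/\lambda$.

Given $c$, group $p$ is independent of $(c_{p-1},R_{p-1})$, and $a_p$ is independent of all of these. So Lemma 1 applies conditionally. Its error term, for a pair $(b,\hat G')$ of group $p$, is
$$2\,\mathbb E\|\hat G'-G_P\|_{c_{p-1}\cap b,\,(r-p)\alpha}=2\,\mathbb E\|\hat G'-G_P\|_{c\cap b,\,u_{v-1}}=2e_{v-1}.$$
The first equality averages over $a_0,\dots,a_{p-1}$ using (2). The second holds because $c\cap b\sim\pi_{1-u_{v-1}}$. Thus $\phi_p\le\phi_{p-1}+2e_{v-1}$.

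Finally, $c_r$ is the intersection of $c$ with a draw from $\pi_{u_v}$. Jensen's inequality, (4) and $M^r\ge\kappa$ give
$$e_v\le\mathbb E\|G_{R_r}(c_r)-G_P(c_r)\|_\infty\le\phi_r+\eta/8\le 2r_ve_{v-1}+\zeta,$$
where $\zeta=\Delta(P,R)/\lambda+\eta/8$. It follows that $e_v+\zeta\le2r_v(e_{v-1}+\zeta)$, and so $e_j\le A(\eta+\zeta)$.

The procedure computes $\hat G=\mathrm{Est}_j([n])$ and outputs a $d\in\mathcal D$ minimizing $\mathbb E_{s\sim\pi_1}\hat G(s)[d_s]$. Its regret is at most $2\|\hat G-G_P\|_{[n],1}$, which gives item 3. There are $\prod_v r_vM_v\le A\kappa^\nu$ calls to $\mathrm{Est}_0$, and each is made on a pattern with law $\pi_{\alpha_1+\dots+\alpha_j}=\pi_\rho$. ∎

### 4.3 From advice to learning

Now let $P$ be random, with a finitely supported prior. Let $Z_1,Z_2,\dots$ be the training examples and $Z^t=(Z_1,\dots,Z_t)$.

**Definition 3 (Advice)** *A random $U\in\mathcal D$ is $(t,H,e)$-advice if its expected regret is at most $e$, if $I(P;U\mid Z^t)\le H$, and if the examples after time $t$ are independent of $(U,Z^t)$ given $P$.*

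Advice is a good classifier that may use $H$ nats the learner does not yet have. We can either remove this dependence at once or reduce it in stages. Put $B=(C_0^2+1)A$.

**Lemma 3** *Suppose there is $(t,H,e)$-advice, and let $T$ be a positive integer.*

*(a) Some learner that knows the prior has expected regret at most $e+\sqrt{H/(2T)}$ using $t+T$ examples. This also holds for $\rho=1$.*

*(b) If $H/T\le\kappa\eta^2$, with $\kappa\ge1$ and $0<\eta\le1$, then there is $\big(\tau,\ BV\kappa^{1/(1-\rho)},\ e+5A\eta\big)$-advice for some $\tau\le t+T$.*

*Proof.* For $\tau\ge t$, the chain rule and conditional independence give
$$I(P;U\mid Z^\tau)=I(Z_{\tau+1};U\mid Z^\tau)+I(P;U\mid Z^{\tau+1}).$$
So some $\tau\in[t,t+T)$ has $I(Z_{\tau+1};U\mid Z^\tau)\le H/T$. Define the domain distributions
$$P'=\mathbb E[P\mid U,Z^\tau],\qquad R=\mathbb E[P\mid Z^\tau].$$
Given $(U,Z^\tau)$, the example $Z_{\tau+1}$ is a training example from $P'$. Given only $Z^\tau$, it is a training example from $R$. Therefore
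$$\mathbb E\,\Delta(P',R)=I(Z_{\tau+1};U\mid Z^\tau)\le H/T.\tag{5}$$
Since error is linear in the distribution, we also have $\mathbb E\,\mathrm{err}_{P'}(U)=\mathbb E\,\mathrm{err}_P(U)$.

(a) Output the best $d\in\mathcal D$ for $R$. A test example is a further blocked training example, so data processing and Pinsker's inequality give $|\mathrm{err}_R(U)-\mathrm{err}_{P'}(U)|\le\sqrt{\Delta(P',R)/2}$. By (5),
$$\mathbb E\,\mathrm{err}_P(d)=\mathbb E\,\mathrm{err}_R(d)\le\mathbb E\,\mathrm{err}_R(U)\le\mathbb E\,\mathrm{err}_P(U)+\sqrt{H/(2T)}.$$

(b) Run the procedure of Lemma 2 with reference $R$, supplying it with fresh draws from $P'$. Let $W$ consist of its random sets and these draws, and let $U'$ be its output. As $U'$ is generated from $(U,Z^\tau)$ and fresh randomness, it meets the independence requirement at time $\tau$. For the same reason $\mathbb E\,\mathrm{err}_P(U')=\mathbb E\,\mathrm{err}_{P'}(U')$. By Lemma 2 and (5), this is at most
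$$\mathbb E\,\mathrm{err}_{P'}(U)+5A\eta=\mathbb E\,\mathrm{err}_P(U)+5A\eta .$$

Given $Z^\tau$, the sequence $P\to U\to W\to U'$ is a Markov chain, so $I(P;U'\mid Z^\tau)\le I(U;W\mid Z^\tau)$. The latter is at most the expected divergence between the law of $W$ with draws from $P'$ and its law with draws from $R$. Under both laws the random sets have the same distribution, and the draws are independent given the sets. By item 1 of Lemma 2,
$$I(P;U'\mid Z^\tau)\le A\kappa^\nu K\;\mathbb E\,\Delta(P',R)\le AK\eta^2\kappa^{1+\nu}\le BV\kappa^{1/(1-\rho)}.\qquad∎$$

*Proof of Proposition 2.* Fix a prior. Imagine $K_0=\lceil(32C_0)^2V/\epsilon^2\rceil$ additional complete examples, and let $U$ be the best member of $\mathcal D$ for their empirical distribution. By (1), its expected regret is at most $\epsilon/16$. These examples consist of $K_0(n+1)$ bits, so $U$ is $(0,Vh_0,\epsilon/16)$-advice with $h_0=O(n/\epsilon^2)$.

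We halve the information in the advice repeatedly. Put
$$h_i=2^{-i}h_0,\qquad\omega=2^{-\rho/4},\qquad\eta_i=\frac{\epsilon(1-\omega)\omega^i}{80A}.$$
For $i=0,1,\dots$, as long as $h_i\ge2B$, apply Lemma 3(b) with $H=Vh_i$, $\eta=\eta_i$, and
$$\kappa_i=\Big(\frac{h_i}{2B}\Big)^{1-\rho},\qquad T_i=\Big\lceil\frac{Vh_i}{\kappa_i\eta_i^2}\Big\rceil\le\frac{4BVh_i^\rho}{\eta_i^2}.$$
The new advice has information at most $Vh_{i+1}$. The total added regret is at most $5A\sum_i\eta_i\le\epsilon/16$. The bounds on $T_i$ form a geometric series with ratio $2^{-\rho/2}$, and $1-\omega=\Theta(\rho)$. Hence
$$\sum_iT_i=O\big(A^3\rho^{-3}Vh_0^\rho/\epsilon^2\big).$$
When the rounds stop, the information is below $2BV$. Apply Lemma 3(a) with $T=\lceil256BV/\epsilon^2\rceil$. We obtain a learner with expected regret at most $3\epsilon/16$, using at most
$$m_0=O\big(A^3\rho^{-3}(V/\epsilon^2)(n/\epsilon^2)^\rho\big)$$
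examples. The number $m_0$ does not depend on the prior.

There are finitely many deterministic learners on $m_0$ examples. By von Neumann's minimax theorem, for each finite set of domain distributions some mixture of these learners has expected regret at most $\epsilon/4$ on all of them. By compactness of the set of mixtures, one mixture does so for every $P$.

By Markov's inequality, this learner has regret at most $\epsilon/2$ with probability at least $1/2$. Run it $\lceil\log_2(2/\delta)\rceil$ times independently. Then turn $O(\epsilon^{-2}\ln(1/\delta))$ further training examples into test examples, and return the candidate that does best on them. By Hoeffding's inequality, all candidate errors are estimated within $\epsilon/4$ with probability at least $1-\delta/2$. ∎

*Proof of Proposition 1.* For $\rho=1$, apply Lemma 3(a) directly to the initial advice, with $T=\lceil128Vh_0/\epsilon^2\rceil$, and finish as above. For $\rho=j/L<1$, use Proposition 2 with $r_1=\dots=r_j=L-j$.

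For irrational $\rho$, let $\nu^*=\rho/(1-\rho)$ and $\ell=\lceil\ln(n/\epsilon^2)\rceil$. We approximate $\nu^*$ greedily by unit fractions. Take $\lfloor\nu^*\rfloor$ denominators equal to 1, leaving a remainder $z\in(0,1)$. While $z>1/\ell$, take the denominator $r=\lceil1/z\rceil\in[2,\ell]$ and subtract $1/r$ from $z$. Finally take the denominator $\ell$.

Then $\nu^*\le\nu\le\nu^*+1/\ell$, so $\rho'=\nu/(1+\nu)$ lies in $[\rho,\rho+1/\ell]$. Examples of type $\chi_\rho$ are also of type $\chi_{\rho'}$, and $(n/\epsilon^2)^{\rho'-\rho}<3$.

It remains to bound $A$. A greedy step with denominator $r$ leaves a remainder below $1/(r(r-1))$, so the next greedy denominator $r'$ satisfies $r'-1\ge r(r-1)$. By induction, each greedy denominator exceeds the product of the earlier ones. Their total product is therefore at most $\ell^2$. Since $2r\le r^2$ for $r\ge 2$, we get $A\le2^{\nu^*+1}\ell^5$. Apply Proposition 2. ∎

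## 5 Limits of efficient learning

We now show that the exponent cannot be improved. Except in Proposition 5, attributes and labels are written as $\pm1$. Three of the constructions use the same form of Fano's inequality.

**Lemma 4** *Let $\mathcal D=\{d_\sigma:\sigma\in\{\pm1\}^S\}$ with $S\ge17$, and let $\Theta\subseteq\{\pm1\}^S$ have at least $e^{-S/99}2^S$ elements. Suppose that for each $\theta\in\Theta$ there is a domain distribution $P_\theta$ such that:*

- *if $d_\sigma$ has regret at most $\epsilon$, then $\sigma$ differs from $\theta$ in at most $S/4$ places;*
- *the law of one training example has divergence at most $\iota$ from a fixed law, the same for all $\theta$.*

*Then $m(\mathcal D)\ge S/(24\iota)$.*

*Proof.* Draw $\theta$ uniformly from $\Theta$. By Hoeffding's inequality, any fixed output succeeds with probability at most $e^{-S/8+S/99}\le e^{-S/9}$. A sample of size $m$ carries at most $m\iota$ nats about $\theta$. If the learner succeeds with probability at least $3/4$, data processing applied to the event of success gives $m\iota\ge\frac34\cdot\frac S9-\ln2\ge S/24$. ∎

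The first lower bound matches Proposition 1 in $V$, $n$ and $\epsilon$ simultaneously, apart from the factor $\Lambda$.

**Proposition 3** *There is an absolute $c>0$ with the following property. For every $\rho\in[0,1]$, $1\le V\le2^{n/2}$ and $n^{-1/2}\le\epsilon\le c$, there are a class with parameter $V$ and rates with $q_i'=q_i^\rho$ for which*
$$m(\mathcal D)\ge c\,\frac V{\epsilon^2}\Big(\frac n{\epsilon^2}\Big)^\rho .$$

*Proof.* There is an absolute $C_1\ge1$ such that a uniform $k\times k$ sign matrix has operator norm at most $C_1\sqrt k$ with probability at least $0.99$ (Vershynin, 2018, Section 4.4). Put
$$k=\lfloor(512C_1\epsilon)^{-2}\rfloor,\qquad\gamma=\frac1{2C_1\sqrt k},\qquad J=\Big\lfloor\frac n{8k}\Big\rfloor,\qquad N=Jk^2 .$$
For small $c$ we have $1\le k\le n/512^2$, $\gamma\ge256\epsilon$, $\gamma=O(\epsilon)$, and $N\ge nk/16=\Omega(n/\epsilon^2)$. In particular $N\ge17$.

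*Rates.* Use $\lceil\log_2V\rceil$ always visible attributes to encode an address $w\in[V]$. Form $J$ blocks, each of $k$ left and $k$ right attributes, with test rate $q=1/(4\sqrt N)$. The remaining attributes are constant. A *cell* is a pair of one left and one right attribute from the same block, so there are $N$ cells. By a union bound, a given cell is the only fully visible one with probability at least
$$q^2(1-2kq-Nq^2)\ge\frac1{40N}.$$

*Class.* Index $\sigma$ by pairs (address, cell), so that $S=VN$. If the address is visible and $(i,l)$ is the only fully visible cell, $d_\sigma$ predicts $\sigma_{w,i,l}\,x_ix_l$. Otherwise it predicts $+1$. This class has parameter $V$.

*Distributions.* A vector $\theta$ consists of one $k\times k$ sign matrix for each address and block. Let $\Theta$ contain those $\theta$ whose matrices all have norm at most $C_1\sqrt k$. Its density is at least $0.99^{VJ}\ge e^{-S/99}$.

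Under $P_\theta$, the label $y$ and the address $w$ are independent and uniform. Given them, the blocks are independent. A block with matrix $F$ consists of the signs of a centered Gaussian vector with covariance
$$\begin{pmatrix}\mathrm{Id}&y\gamma F\\ y\gamma F^{\mathsf T}&\mathrm{Id}\end{pmatrix},$$
whose eigenvalues lie in $[1/2,3/2]$.

By the arcsine formula for Gaussian signs, $\mathbb E[yx_ix_l\mid w]=\theta_{w,i,l}\frac2\pi\arcsin\gamma$. So if $\sigma$ and $\theta$ differ in a fraction $f$ of places, $d_\sigma$ has regret at least $\frac1{40}\cdot\frac2\pi\gamma f\ge4\epsilon f$. This is the first condition of Lemma 4.

For the second, compare with the same construction at $\gamma=0$. Given $y$, $w$ and the training pattern, the Gaussian coordinates behind the visible attributes have covariance $\mathrm{Id}+E$, where the eigenvalues $z$ of $E$ lie in $[-1/2,1/2]$. Their divergence from a standard Gaussian is
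$$\tfrac12\sum_z\big(z-\ln(1+z)\big)\le\tfrac12\sum_zz^2=\gamma^2\cdot\#\{\text{fully visible cells}\}.$$
Taking signs cannot increase this. Averaging over the pattern gives at most $\gamma^2Nq^{2\rho}\le\gamma^2N^{1-\rho}$. Lemma 4 yields $m(\mathcal D)\ge VN^\rho/(24\gamma^2)$. ∎

These rates vary with $n$. The exponent is also correct for each fixed pair of rates.

**Proposition 4** *Fix $0<q<1$ and $q\le q'\le1$, and let $\rho=\ln q'/\ln q$. Give every attribute test rate $q$ and training rate $q'$. For large $n$, $1\le V\le2^{\sqrt n}$ and $\epsilon\le1/48$, some class with parameter $V$ has $m(\mathcal D)=\Omega\big(V(n/\ln n)^\rho\big)$, with a constant depending on $q$.*

*Proof.* Encode an address $w\in[V]$ in binary and repeat each bit $\lfloor\sqrt n/4\rfloor$ times. This uses at most $n/2$ attributes. For large $n$, a test pattern shows a copy of every address bit with probability at least $1/2$.

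Let $b$ be the largest integer with $bq^{-b}\le n/2$. Form $N=\lfloor q^{-b}\rfloor=\Omega(n/\ln n)$ disjoint blocks of $b$ attributes, and make the remaining attributes constant. Suppose a copy of each address bit is visible and $g$ is the only fully visible block. Then $d_\sigma$ reads $w$ from the first visible copies and predicts $\sigma_{w,g}\prod_{i\in g}x_i$. Otherwise it predicts $+1$. This class has parameter $V$, and $S=VN$.

Under $P_\theta$, let $y$ and $w$ be independent and uniform. Let the blocks be independently uniform subject to $\prod_{i\in g}x_i=y\theta_{w,g}$. The test examples on which $\sigma$ matters have probability at least
$$\tfrac12Nq^b(1-q^b)^{N-1}\ge\frac1{4e}>\frac1{12},$$
divided equally among the pairs $(w,g)$. On these examples $d_\sigma$ errs exactly when $\sigma_{w,g}\ne\theta_{w,g}$. This gives the first condition of Lemma 4.

Relative to uniform blocks, a training example has divergence $\ln2$ for each fully visible block. The mean is at most $N(q')^b\le N^{1-\rho}$. Lemma 4 gives $m(\mathcal D)\ge VN^\rho/24$. ∎

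The power law does not continue past $\rho=1$.

**Proposition 5** *Fix common rates $0<q'<q\le1$. For large $n$, some class of two MDCs has $m(\mathcal D)=e^{\Omega(n)}$.*

*Proof.* Let $\tau=(q-q')/4$ and $k=\lfloor(q'+2\tau)n\rfloor$. Choose $g_1,\dots,g_n$ independently and uniformly from $\mathbb F_2^k$. Call $s$ *revealing* if $\{g_i:i\in s\}$ has the first unit vector in its span.

A fixed $s$ is revealing with probability at most $2^{|s|-k}$, and is not revealing with probability at most $2^{k-|s|}$. By Hoeffding's inequality, pattern sizes are within $\tau n$ of their means except with exponentially small probability. So we can fix the $g_i$ such that, for some $p=e^{-\Omega(n)}$, a training pattern is revealing with probability at most $p$ and a test pattern with probability at least $1-p$.

For $\theta\in\{0,1\}$, let $P_\theta$ draw $z$ uniformly from $\mathbb F_2^k$ and set $x_i=\langle g_i,z\rangle$ and $y=z_1\oplus\theta$. On a revealing pattern, let $d_\theta$ recover $z_1$ linearly and predict $z_1\oplus\theta$. Elsewhere let it predict $\theta$. Under $P_\theta$ the classifier $d_{1-\theta}$ has regret at least $1-2p$, so the learner must identify $\theta$.

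On a pattern that is not revealing, $z_1$ is independent of the visible values. So the two laws of a sample of size $m$ are within total variation distance $mp$, and $m\ge1/(2p)$ is necessary. ∎

| Training rate | Worst-case sample complexity |
|---|---|
| $q'=1$ | $\Theta(V)$ |
| $q\le q'<1$ | $V\,n^{\ln q'/\ln q\,\pm\,o(1)}$ |
| $0<q'<q$ | $e^{\Omega(n)}$, already for $V=1$ |

*Figure 1: Known constant rates, fixed $\epsilon\le1/48$ and $\delta\le1/4$, and $V\le2^{\sqrt n}$.*

Figure 1 describes the worst class with a given $V$. With complete examples and worst-case rates, $V$ determines the sample complexity of *each* class at every small fixed accuracy. Open Question 1 of Schuurmans and Greiner asks for the corresponding measure for naturally incomplete examples. We show that there is none.

Let $m_{II}(\mathcal D,\epsilon)$ be the sample complexity in their setting, where $q'=q$ and the rates are arbitrary and unknown. We take $\delta=1/4$.

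**Proposition 6** *Fix $\mu=2^{-b}$ with $b\ge6$ an integer. For infinitely many $n$ there is a class with*
$$m_{II}(\mathcal D,12\mu)=O(V\ln n)\qquad\text{and}\qquad m_{II}(\mathcal D,\mu/12)=\Omega(Vn),$$
*where the constants depend on $\mu$. Hence no function $f(\mathcal D)$ satisfies $m_{II}(\mathcal D,\epsilon)=\Theta(f(\mathcal D))$ for every sufficiently small fixed $\epsilon$, even with constants depending on $\epsilon$.*

*Proof.* Take $N$ data attributes $x_1,\dots,x_N$ and an address $w$ consisting of $N$ groups of $b$ attributes. Thus $n=(b+1)N$, and there are $L=2^{bN}$ addresses. An example lies in *cell* $(w,i)$ if its address is fully visible and equal to $w$, and $x_i$ is its only visible data attribute. Call the cell *open* if group $i$ of $w$ is all $+1$.

Let $d_\sigma$ predict $\sigma_{w,i}x_i$ in an open cell, and $+1$ elsewhere. Then $V=\mu L$, and there are $S=VN$ open cells.

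*Lower bound.* Make the address always visible, and give each data attribute rate $1/N$. Under $P_\theta$, let $y$ and $w$ be independent and uniform. Set $x_i=y\theta_{w,i}$ if $(w,i)$ is open, and draw $x_i$ uniformly otherwise. The open cells are equally likely and have total probability at least $\mu/3$. Relative to uniform data attributes, one example has divergence $\mu\ln2\le1$. Lemma 4, at accuracy $\mu/12$, gives the lower bound $VN/24$.

*Upper bound.* Choose each $\sigma_{w,i}$ by a majority vote of $yx_i$ over the training examples in its cell. For an open cell of probability $p$, let $g=\mathbb E[yx_i\mathbf 1_{\text{cell}}]$, and let $\hat g$ be its empirical value on $m$ examples. The cell contributes regret $|g|$ if the vote has the wrong sign, and then $|g|\le|\hat g-g|$. Its expected contribution is therefore at most $\min\{p,\sqrt{p/m}\}$.

Under independent blocking, cell $(w,i)$ has probability $P(w)u_i$, where $u_i$ is the probability of its pattern and $\sum_iu_i\le1$. Call $i$ *heavy* if $u_i>\mu^2/\ln N$, and *light* otherwise. Call $w$ *bad* if
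$$\sum_{i\text{ light},\ (w,i)\text{ open}}u_i>2\mu .$$
For a uniform $w$, the events "$(w,i)$ is open" are independent and have probability $\mu$. Since $\sum_{i\text{ light}}u_i^2\le\mu^2/\ln N$, Hoeffding's inequality shows that at most $L/N^2$ addresses are bad.

Thus at most $Y=L(\mu^{-2}\ln N+1)$ cells have a heavy index or a bad address. By Cauchy–Schwarz, they contribute expected regret at most $\sqrt{Y/m}$. The other open cells have total probability at most $2\mu$. With $m=\lceil Y/\mu^2\rceil$ the expected regret is at most $3\mu$, and Markov's inequality completes the proof. ∎

## 6 Conclusion

**Research directions:** Our upper bound assumes known rates, and obtains its learner from a minimax argument. It would be useful to have an explicit learner that estimates the rates as it goes. We do not know whether the logarithmic factor for irrational $\rho$, or the one in Proposition 4, can be removed. The exact dependence on $\epsilon$ below $n^{-1/2}$ also remains open.

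**Contributions:** We extended the $\Theta(V)$ theorem for complete training examples to partially completed ones. With known rates, completion to level $\rho\le1$ multiplies the worst-case sample complexity by $(n/\epsilon^2)^\rho$. In the range of Proposition 3, this is tight up to constants for rational $\rho$ and up to logarithms for all $\rho$. For constant rates, every fixed increase in the training rate above the test rate lowers the exponent of $n$, while any fixed shortfall can make the cost exponential. We also showed that, for naturally incomplete examples, any measure that determines the sample complexity of each class must depend on the accuracy sought.
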